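# Three Coefficients Suffice: A Short Identifiability Proof for Mean and Variance Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heteroscedastic causal model, the causes that shift a variable's mean need not be those that change its variance. Chikahara (2026) showed that the two resulting graphs are identifiable when the mean functions are nonlinear, the variance functions are piecewise and non-constant, and the noise is Gaussian. That proof imports a classification of reversible bivariate models and a reduction from many variables to two. We give a short proof that needs neither. We expand one Gaussian log-density, use its three coefficients to recognize sinks, and remove sinks one at a time. The argument requires no differentiability or causal minimality, and only the true model has to satisfy the nonlinearity and piecewise conditions. Two counterexamples show that these conditions must be understood input by input.

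## 1 Introduction

Controlling the variability of an outcome requires knowing which of its causes act on its variance. Chikahara [3] records this information in separate *mean* and *variance causal graphs*, and the main theorem of that paper (Theorem 3.5) states that observational data determine both. A small example suggests why.

**Example 1.1.** Let $X_1=E_1$ and $X_2=\sin X_1+(1+|X_1|)E_2$, with independent standard Gaussian noises. In the joint log-density, the coefficient of $x_2^2$ is $-\tfrac12(1+|x_1|)^{-2}$. If a Gaussian-noise model with $X_2\to X_1$ gave the same distribution, the log-density would be quadratic in $x_1$, and so would this coefficient. It is not, so the edge cannot be reversed.

The proof in [3], the only one we know of, takes a longer route. It starts from the bivariate classification of Khemakhem et al. [7] and excludes its exceptional families in three cases. It then passes to many variables through Proposition 29 and Lemmas 36 and 37 of Peters et al. [10]. A last argument separates the mean parents from the variance parents.

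This raises a question: *Can the coefficient comparison in Example 1.1 prove the whole theorem?* We show that it can. **Our contributions** are twofold:

- **A direct proof:** We prove the theorem with one lemma and a short induction, using only Fubini's theorem and interpolation at three points. Section 3.2 gives the statement, and Appendix B contains the entire proof.
- **Precise conditions:** The terms "nonlinear" and "piecewise" are left undefined in [3]. We formalize them (Section 3.1) and show that the statement is false if either is required only of the function as a whole (Section 4).

## 2 Background to Mean-Variance Models

A *mean-variance heteroscedastic noise model* (HNM) [3] is a system

$$
X_j=m_j\big(X_{\mathrm{pa}^M(j)}\big)+v_j\big(X_{\mathrm{pa}^V(j)}\big)\,E_j,\qquad j=1,\dots,d, \tag{1}
$$

where $m_j$ and $v_j>0$ are measurable, and $E_j$ has mean zero and finite positive variance. We absorb a constant into $v_j$ so that $E_j$ has variance one. This affects neither the graphs nor the conditions below.

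We call the arguments listed in (1) the *inputs* of $m_j$ and $v_j$. The mean graph $G^M$ has the edge $i\to j$ when $x_i$ is an input of $m_j$. The variance graph $G^V$ has it when $x_i$ is an input of $v_j$. Children and sinks (nodes without children) refer to the union $G=G^M\cup G^V$.

## 3 Towards a Direct Identifiability Proof

### 3.1 Conditions on the Mean and Variance Functions

The theorem in [3] requires, for each $j$, that (A) $m_j$ be nonlinear, (B) $v_j$ be piecewise and non-constant, and (C) $E_j$ be Gaussian. Changing a function on a null set does not change the distribution, so we formalize these conditions up to Lebesgue null sets.

A *line in direction $k$* is obtained by fixing all coordinates except $x_k$. We call a function **constant**, **affine**, or **quadratic in $x_k$** if, on almost every such line, it agrees almost everywhere (a.e.) with a polynomial of degree at most 0, 1, or 2, respectively. The polynomial may depend on the line. These properties are preserved by linear combinations. By Fubini's theorem, they are unaffected by changes on null sets and by adding or dropping unused arguments.

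Our conditions are as follows:

- **(A)** $m_j$ is affine in none of its inputs.
- **(B′)** $v_j^{-2}$ is quadratic in none of its inputs.
- **(C)** $E_j$ is Gaussian.

A function without inputs satisfies (A) or (B′) vacuously, as it must, since every acyclic graph has a root. For a continuous function, one line per input suffices to verify either condition, because polynomials of bounded degree are closed under pointwise limits.

Condition (A) is the meaning of nonlinearity specified by Yin et al. [15], on whose conditions [3] builds. Condition (B′) isolates the purpose of (B), which is to exclude a variance that is the reciprocal of a quadratic. It follows from (B) whether "piecewise" refers to actual breaks or to the form of the pieces.

**Proposition 3.1 (Piecewise functions satisfy (B′)).** *Let $v>0$ be non-constant in $x_k$. Then $v^{-2}$ is not quadratic in $x_k$ in each of the following cases:*

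1. *On a non-null set of lines in direction $k$, $v$ is locally bounded and has a break, meaning that it does not agree a.e. with a single real-analytic function.*
2. *Almost every line in direction $k$ contains an open interval on which $v$, $v^2$, or $\log v$ is a polynomial.*
3. *$v$ is bounded below by a positive constant.*

Appendix A gives the verification. Case 1 covers jumps, kinks, and smoother joins between arbitrary pieces. Case 2 covers step functions, splines, and the exponentiated leaky-ReLU networks of [3]. Case 3 covers the networks of [15].

### 3.2 Identifiability Results

We keep the structural assumptions of [3], except for causal minimality, which we do not need.

**Assumption 3.2 (Causal sufficiency).** *The noises $E_1,\dots,E_d$ are independent.*

**Assumption 3.3 (Shared order).** *The graphs $G^M$ and $G^V$ are acyclic and have a common topological order.*

**Theorem 3.4.** *Consider two mean-variance HNMs that satisfy Assumptions 3.2 and 3.3, have Gaussian noise, and induce the same distribution. Denote their functions by $(m_j,v_j)$ and $(m'_j,v'_j)$. If the first model satisfies (A) and (B′) for every $j$, then*

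$$
m'_j=m_j\quad\text{and}\quad v'_j=v_j\quad\text{a.e. on }\mathbb R^d,\qquad j=1,\dots,d.
$$

*Consequently, $G^M$ and $G^V$ are identifiable: the second model has the same two graphs as the first whenever its functions are non-constant in each of their inputs. This holds in particular if it also satisfies (A) and (B′).*

*Proof sketch.* The log-density is quadratic in the variable of any sink. Conversely, suppose it is quadratic in $x_k$, and let $c$ be the last child of $k$. Discard the later factors and expand in powers of $x_c$. The coefficient of $x_c^2$ shows that $x_k$ is not an input of $v_c$. The coefficient of $x_c$ shows that $m_c$ is quadratic in $x_k$. The constant term and integrability show that $m_c$ is even affine in $x_k$, contradicting (A). Hence every sink of the second model is a sink of the first, and we remove it and repeat. Appendix B gives the full proof. ∎

**Remark 3.5 (Relation to the original statement).** The case in which both models satisfy the conditions is Theorem 3.5 of [3]. The non-constancy requirement on the second model also appears there, input by input, in Appendix B.2. Without it, one could add edges by listing inputs that a function ignores.

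## 4 Counterexamples to Weaker Readings

We now show that reading the conditions input by input is necessary. The proof of Theorem 3.4 does not use this section.

In both examples, $X_1=E_1$, $s=1+|X_1|$, and $X_j=s(1+Z_j)$ for $j\ge2$, where $Z$ is independent of $X_1$. Both satisfy Assumptions 3.2 and 3.3 and (C). They are also causally minimal: no edge can be deleted, since each conditional distribution varies with each parent.

**Example 4.1 (Nonlinear only as a whole).** Let $(Z_2,Z_3)$ be standard bivariate Gaussian with correlation $1/2$. Then

$$
X_2=s+sE_2,\qquad X_3=\tfrac12(s+X_2)+\tfrac{\sqrt3}{2}\,sE_3 .
$$

Both variance functions are piecewise linear and satisfy (B′). Both mean functions are nonlinear, although $m_3$ is affine in $x_2$. The distribution is symmetric in $X_2$ and $X_3$. Exchanging these labels therefore gives a model with the same distribution and with the edge $2\to3$ reversed.

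**Example 4.2 (Piecewise only as a whole).** Let $(Z_2,Z_3,Z_4)$ have density $(2\pi)^{-3/2}e^{-H/2}$, where, with $w=1+z_2^2$,

$$
H=z_2^2+z_4^2+(|z_3|-z_2z_4)^2
=z_2^2+\frac{z_3^2}{w}+w\Big(z_4-\frac{z_2|z_3|}{w}\Big)^2 .
$$

The second expression displays successive Gaussian conditionals with variances $1$, $w$, and $1/w$. Setting $r=\sqrt{s^2+(X_2-s)^2}$, we obtain

$$
X_2=s+sE_2,\qquad X_3=s+rE_3,\qquad
X_4=s+\frac{s(X_2-s)|X_3-s|}{r^2}+\frac{s^2}{r}E_4 .
$$

Condition (A) holds. Each of $v_2,v_3,v_4$ is non-constant in every input and is piecewise, with a kink at $x_1=0$. However, $v_4^{-2}$ is quadratic in $x_2$. The first expression for $H$ is symmetric in $z_2$ and $z_4$. Exchanging labels 2 and 4 thus preserves the distribution and reverses $2\to4$ in both graphs.

## 5 Related Work

### 5.1 Identifiability of HNMs

Bivariate results were obtained by Khemakhem et al. [7] and Immer et al. [6]. The multivariate results in [3, 13, 14, 15] build on bivariate ones in the manner of Peters et al. [10]. The classification imported by [3] assumes twice-differentiable functions, whereas our proof applies directly to jumps and kinks. Duong and Nguyen [4] give a short argument, but they assume that conditioning on non-descendants yields a Gaussian standardized residual only when all parents are included.

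Comparing coefficients of a log-density that is quadratic in each of two variables is a classical technique. It comes from the study of distributions with normal conditionals [1, 2, 5].

### 5.2 Sink-Based Causal Discovery

Removing sinks and examining a last child are established devices, which we take from Peters et al. [10] and Rolland et al. [11]. The closest precedent for our lemma is Lemma 1 of [11]. It recognizes the sinks of nonlinear Gaussian additive noise models by a constant second derivative of the log-density. Song et al. [12] generalize that criterion, but their class excludes Gaussians with parent-dependent variance.

For smooth HNMs, Lin et al. [8] recognize sinks through the skewness of the score, under a separate nondegeneracy assumption. Ng et al. [9] use third derivatives that vanish at sinks of Gaussian HNMs. Our addition is the converse direction under (A) and (B′): a node in which the log-density is quadratic must be a sink.

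## 6 Conclusion

Identifiability of mean and variance causal graphs follows from the three coefficients of one Gaussian log-density. The argument recovers the mean and variance functions themselves, so it yields both graphs at once. Extending it to non-Gaussian noise would require a substitute for this finite expansion.

## References

[1] B. C. Arnold, E. Castillo, and J. M. Sarabia. Conditionally specified distributions: An introduction. *Statistical Science* 16(3):249–274, 2001.

[2] A. Bhattacharyya. On some sets of sufficient conditions leading to the normal bivariate distribution. *Sankhyā* 6:399–406, 1943.

[3] Y. Chikahara. Moment matters: Mean and variance causal graph discovery from heteroscedastic observational data. *KDD*, 2026. arXiv:2602.23602.

[4] B. Duong and T. Nguyen. Heteroscedastic causal structure learning. *ECAI*, 2023. arXiv:2307.07973.

[5] A. Gelman and X.-L. Meng. A note on bivariate distributions that are conditionally normal. *The American Statistician* 45(2):125–126, 1991.

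[6] A. Immer, C. Schultheiss, J. E. Vogt, B. Schölkopf, P. Bühlmann, and A. Marx. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023. arXiv:2210.09054.

[7] I. Khemakhem, R. P. Monti, R. Leech, and A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021. arXiv:2011.02268.

[8] Y. Lin et al. A skewness-based criterion for addressing heteroscedastic noise in causal discovery. arXiv:2410.06407.

[9] I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

[10] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15:2009–2053, 2014.

[11] P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022. arXiv:2203.04413.

[12] E. Song, H. Park, and G. Park. Discrete score matching enables causal discovery from count data. arXiv:2609.39326.

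[13] E. V. Strobl and T. A. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. *Journal of Computational Science*, 2023.

[14] X. Xia, L. Chen, Y. Hu, and C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.

[15] N. Yin, T. Gao, Y. Yu, and Q. Ji. Effective causal discovery under identifiable heteroscedastic noise model. *AAAI*, 2024. arXiv:2312.12844.

## A Assumptions

Assumption 3.2 means joint independence. It is written with pairs of indices in [3], but it is used there in the joint sense, to obtain the causal Markov condition.

*Proof of Proposition 3.1.* Suppose that, on almost every line in direction $k$, we have $v^{-2}=Q$ a.e. for a polynomial $Q$.

In Case 1, local boundedness forces $Q>0$ everywhere on the line. Then $Q^{-1/2}$ is real-analytic, so $v$ has no break, a contradiction.

In Case 2, if $v$ or $v^2$ is a polynomial on an interval, the polynomial identity $v^2Q=1$ makes $Q$ constant. If $g=\log v$ is a polynomial there, then $Q'=-2g'Q$, and comparing degrees makes $Q$ constant. In Case 3, $Q$ is bounded and hence constant. In these two cases $v$ is therefore constant in $x_k$, again a contradiction. ∎

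## B Identifiability Proof

We first recognize sinks (B.1) and then remove them one at a time (B.2). Under Assumptions 3.2 and 3.3 and (C), the model has the positive density

$$
p=\prod_{j=1}^d p_j,\qquad
p_j=\frac{1}{\sqrt{2\pi}\,v_j}\exp\Big(-\frac{(x_j-m_j)^2}{2v_j^2}\Big). \tag{2}
$$

### B.1 Identifiability of Sinks

**Lemma B.1.** *Suppose the model also satisfies (A) and (B′). If $\log p$ is quadratic in $x_k$, then $k$ is a sink.*

*Proof.* Number the nodes along the shared order. Suppose $k$ has a child, and let $c$ be its largest child. Write $m=m_c$ and $v=v_c$, and let $q=p_1\cdots p_{c-1}$ be the density of $(X_1,\dots,X_{c-1})$.

No factor $p_j$ with $j>c$ involves $x_k$. Hence

$$
\log(q\,p_c)=-\tfrac12\alpha\,x_c^2+\beta\,x_c+\gamma \tag{3}
$$

is quadratic in $x_k$, where

$$
\alpha=\frac1{v^2},\qquad \beta=\frac{m}{v^2},\qquad
\gamma=\log q-\frac{m^2}{2v^2}-\log(\sqrt{2\pi}\,v)
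$$

are functions of $x_1,\dots,x_{c-1}$. By Fubini's theorem, (3) remains quadratic in $x_k$ when $x_c$ is fixed at almost any value. Interpolating at three distinct such values expresses $\alpha$, $\beta$, and $\gamma$ as linear combinations of functions quadratic in $x_k$. So all three are quadratic in $x_k$, and we use them in turn.

1. Since $\alpha$ is quadratic in $x_k$, (B′) shows that $x_k$ is not an input of $v$. As $c$ is a child of $k$, the variable $x_k$ must be an input of $m$.

2. Since $\beta$ is quadratic in $x_k$ and $v$ does not involve $x_k$, the function $m=v^2\beta$ is quadratic in $x_k$. On a given line in direction $k$, let $a$ denote its coefficient of $x_k^2$.

3. Since $\gamma$ is quadratic in $x_k$, on almost every such line we have
$$
\log q=\frac{a^2}{2v^2}\,x_k^4+(\text{a polynomial in }x_k\text{ of degree at most }3)\quad\text{a.e.}
$$
If $a\ne0$, then $q$ has infinite integral along that line. But $q$ is a probability density, so it is integrable along almost every line. Thus $a=0$ on almost every line.

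Therefore $m$ is affine in its input $x_k$, contradicting (A). ∎

### B.2 Identifiability of Mean and Variance Causal Graphs

*Proof of Theorem 3.4.* We prove that the functions agree by induction on $d$, the case $d=0$ being empty. The densities of the two models satisfy $\prod_jp_j=\prod_jp'_j$ a.e.

Let $k$ be a sink of the second model. Among its factors only $p'_k$ involves $x_k$, so $\log p$ is quadratic in $x_k$. By Lemma B.1, $k$ is also a sink of the first model. Integrating out $x_k$, and then dividing, gives

$$
\prod_{j\ne k}p_j=\prod_{j\ne k}p'_j
\qquad\text{and}\qquad p_k=p'_k\qquad\text{a.e.} \tag{4}
$$

A Gaussian density determines its mean and standard deviation, so $m_k=m'_k$ and $v_k=v'_k$ a.e. Deleting the common sink $k$ changes no other structural equation, and by (4) the two smaller models have the same distribution. The induction hypothesis gives equality of the remaining functions.

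Finally, by (A) and (B′), the inputs of $m_j$ and $v_j$ are exactly the variables in which they are non-constant. If the same holds for $m'_j$ and $v'_j$, then equal functions have equal input sets. The two models therefore have the same mean graph and the same variance graph. ∎
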